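# *How Many Keys Does $\ell^\infty$-Attention Need?* Sublinear Fine-Tuning on Smooth Tasks and an Anomaly in Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kratsios, Cheng, Kim and Roy approximate a task on $[0,1]^d$ to accuracy $\varepsilon$ by one attention head with $\ell^\infty$ alignment scores and $\mathcal O(\varepsilon^{-d})$ keys. For Pfaffian tasks, they tie its values into $\mathcal O(\varepsilon^{-1})$ classes. We ask how many keys this head needs on smooth tasks.

In every dimension $d\ge2$, the entire head can have *sublinear* size in $1/\varepsilon$. One frozen keys matrix serves all sufficiently smooth tasks, with no shared structure between them. In even dimensions, $\varepsilon^{-(1-1/d)}$ keys suffice, up to logarithms. This is optimal even when the keys and the temperature are chosen after seeing the task.

Dimension three is exceptional. At any fixed temperature the optimal exponent is $3/4$, as in dimension four. A second temperature lowers it to $2/3$, and gives the optimal exponent $1-1/d$ in every dimension. With one temperature and odd $d\ge5$, we determine the exponent to within $1/(d(d+2))$.

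## 1. Introduction

How small can an attention head be if its keys are frozen once and only its values are adapted to each task? We study this question for the model of [1],

$$
\mathcal T(x)=\frac{U(x)}{Z(x)}=\frac{\sum_{i=1}^nV_i\,w_i(x)}{\sum_{i=1}^nw_i(x)},\qquad w_i(x)=e^{-\|x-K_i\|_\infty/\lambda_i},\tag{1}
$$

with keys $K_i\in\mathbb R^d$ and values $V_i\in\mathbb R$. When all temperatures $\lambda_i$ equal $\lambda$, this is their head $\operatorname{Attn}_\lambda(x\mid K,V)$, which is our main object. Vector-valued tasks can be treated coordinatewise with the same keys.

### 1.1 The Key Complexity Problem

The construction in [1] runs at low temperature, so that a query reads the values of its nearest keys. It uses on the order of $\varepsilon^{-d}$ keys. Fine-tuning is made cheap by tying values together, which requires the new task to share the classes of the old one.

**The Gap: A Kernel with Creases.** At fixed temperature every key contributes to every output, so one may hope to exploit smoothness. However, $e^{-\|x\|_\infty}$ has creases along hyperplanes, and for $d\ge3$ its Fourier transform changes sign. The sharp theory for Sobolev kernels [2] therefore does not apply.

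#### 1.1.1 First Contribution: Sublinearly Many Frozen Keys

Set

$$
a_d=\begin{cases}1-\frac1d,& d\text{ even},\\[2pt] \frac34,&d=3,\\[2pt] 1-\frac1d+\frac1{d(d+2)},&d\ge5\text{ odd}.\end{cases}
$$

Theorem 1 shows that $\widetilde{\mathcal O}(\varepsilon^{-a_d})$ keys on a suitable lattice serve every sufficiently smooth task. Note that $a_d<1$.

### 1.2 What Limits the Head?

Lower bounds must contend with keys that cluster, large values that cancel, and a denominator adapted to the task. Ours place no restriction on keys or values.

#### 1.2.1 Second Contribution: Matching Lower Bounds

Together with Theorem 1, Theorems 2 and 3 give the following optimal exponents of $1/\varepsilon$ in the number of keys.

| Dimension | One fixed temperature | Two fixed temperatures $\lambda,\lambda/2$ |
|---|---|---|
| $d$ even | $1-1/d$ | $1-1/d$ |
| $d=3$ | $3/4$ | $2/3$ |
| $d\ge5$ odd | between $1-1/d$ and $a_d$ | $1-1/d$ |

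Further temperatures do not improve the last column.

### Organization of the Paper

Section 2 fixes notation and Section 3 describes the construction. Sections 4 and 5 state the upper and lower bounds. Section 6 compares them with earlier work, Section 7 concludes, and Section 8 contains the proofs.

## 2. Preliminaries

### 2.1 Notation and Terminology

Throughout, $d\ge2$. We write $\langle\xi\rangle=1+|\xi|$ and $\hat g(\xi)=\int g(x)e^{-i\xi\cdot x}dx$. The norm $\|f\|_{C^s}$ of a function on the cube is the infimum of the $C^s(\mathbb R^d)$ norms of its extensions. Implicit constants depend only on $d$ and $\lambda$.

The letter $\sigma$ ranges over $\{-1,1\}^d$, and $\operatorname{par}(\sigma)=\sigma_1\cdots\sigma_d$. The *diagonals* of a key $K_i$ are the lines $K_i+\mathbb R\sigma$. We put

$$\phi(x)=e^{-\|x\|_\infty},\qquad \psi(x)=2\phi(x)-\phi(2x).$$

### 2.2 Two Classical Facts

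**Lattices (Minkowski–Hlawka, in Siegel's form [3]).** Let $k\ge2$, and let $F\ge0$ be continuous on $\mathbb R^k$ with $\int F<v$. Then some lattice $\Gamma$ of covolume $v$ satisfies $\sum_{\omega\in\Gamma\setminus0}F(\omega)<1$.

**Fundamental solutions (Malgrange–Ehrenpreis [4, Theorem 7.3.10]).** For every nonzero constant-coefficient differential operator $P$, there is a distribution $E$ with $PE=\delta_0$. Distributions have finite order on bounded sets. Hence, for each ball, there is a $k$ such that $\|E*u\|_{C^j}\le C_j\|u\|_{C^{j+k}}$ on that ball, for all $j$ and all $u$ supported in it.

## 3. The Construction

Rescale the cube so that $\lambda=1$. With one temperature, set $\phi_+=\phi_-=\phi$. With two temperatures, set $\phi_+=\phi+\phi(2\,\cdot)$ and $\phi_-=\psi$.

### 3.1 Step 1 - Freeze the Keys

Take the frequency lattice $\Gamma$ of Lemma 8, using part (ii) for one temperature and part (i) for two. Let

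$$\Lambda=\{k\in\mathbb R^d:\ k\cdot\omega\in2\pi\mathbb Z\text{ for all }\omega\in\Gamma\}.$$

Place a key of temperature $1$ at each $k\in\Lambda$ with $\|k\|_\infty\le C\log(1/\varepsilon)$. In the two-temperature version, also place a key of temperature $1/2$ there.

### 3.2 Step 2 - Encode the Task in the Values

Extend $f$ to a compactly supported function of comparable $C^s$ norm. Using Lemma 9, solve

$$
\phi_-*g=f\int\phi_+-\phi_+*f\qquad\text{on the cube}.\tag{2}
$$

With one temperature, the key at $k$ receives the value $f(k)+g(k)$. With two, the keys of temperatures $1$ and $1/2$ receive $f(k)+2g(k)$ and $f(k)-g(k)$, respectively.

## 4. Result 1: Sublinear Heads with Frozen Keys

**Theorem 1 (One Keys Matrix for All Smooth Tasks).** *Fix $d\ge2$ and $\lambda>0$. There are $s\in\mathbb N$ and $C>0$ with the following property. For every $0<\varepsilon\le1/2$, there is a keys matrix $K$ with*

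$$n\le C\varepsilon^{-a_d}\log^{d+2}(1/\varepsilon)$$

*columns such that every $f$ with $\|f\|_{C^s}\le1$ admits values $|V_i|\le C$ satisfying*

$$\sup_{x\in[0,1]^d}|\operatorname{Attn}_\lambda(x\mid K,V)-f(x)|\le\varepsilon.$$

*If half of the keys have temperature $\lambda$ and half have temperature $\lambda/2$, the same holds with $1-1/d$ in place of $a_d$.*

*Proof.* See Section 8.1.

### 4.1 Discussion

**Comparison with class-value fine-tuning.** Pfaffian functions on $\mathbb R^d$ are analytic, so Theorem 1 covers them. For such tasks, both the $\mathcal O(\varepsilon^{-d})$ keys and the $\mathcal O(\varepsilon^{-1})$ class values of [1] are replaced by $o(\varepsilon^{-1})$ parameters. The new task must be smooth, whereas [1] allows Lipschitz tasks, but it need not resemble the source task.

**Noisy data.** With $K$ frozen, fitting $V$ is linear least squares. Suppose we have $N$ i.i.d. samples with centred noise of bounded conditional variance, and we clip the fitted head to $[-1,1]$. By [5, Theorem 11.3], its expected squared $L^2(\mathbb P_X)$ error is $\mathcal O(\varepsilon^2+n(1+\log N)/N)$.

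## 5. Result 2: The Optimal Exponents

**Theorem 2 (Lower Bound in Every Dimension).** *Let $d\ge2$ and $n\ge1$.*

*(i) There is a polynomial $f_n$ of degree $d$, with coefficients bounded in terms of $d$, such that every head (1) with at most $n$ keys and arbitrary positive temperatures satisfies*

$$\|\mathcal T-f_n\|_{L^\infty([0,1]^d)}\ge c_d\,n^{-d/(d-1)}.$$

*(ii) Every head (1) with at most $n$ keys and all temperatures at least $\lambda$ satisfies*

$$\|\mathcal T-x_1x_2\cdots x_d\|_{L^1([0,1]^d)}\ge c_{d,\lambda}\,n^{-d/(d-1)}.$$

*Proof.* See Section 8.2.

**Theorem 3 (The Anomaly in Dimension Three).** *There is an $F\in C^\infty(\mathbb R)$ such that $f(x)=F(x_1)$ has the following property. For every $\lambda>0$ and all $n\ge n_0(\lambda)$, every choice of at most $n$ keys and values satisfies*

$$\|\operatorname{Attn}_\lambda(\cdot\mid K,V)-f\|_{L^1([0,1]^3)}\ge n^{-4/3}e^{-\sqrt{\log_2n}}.$$

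*Proof.* See Section 8.3.

**Corollary 4 (Key Complexity).** *Let $d$ be even or equal to $3$. Fix $\lambda>0$, $1\le p\le\infty$, and a sufficiently large $s$. The least number of keys with which $\operatorname{Attn}_\lambda$ approximates every $f$ in the unit ball of $C^s$ to $L^p$ accuracy $\varepsilon$ is $\varepsilon^{-a_d+o(1)}$. This holds whether the keys are frozen or depend on $f$.*

*Proof.* Combine Theorems 1, 2(ii) and 3, after scaling the hard targets into the unit ball. ∎

### 5.1 Discussion

**Why the exponent is $1-1/d$.** Away from its diagonals, the weight of a key locally ignores one coordinate of the query. The head can therefore create a $d$-fold interaction only along $\mathcal O(n)$ lines. These leave gaps of width $h\asymp n^{-1/(d-1)}$, and a gap costs $h^d$.

**Why parity matters.** In a generic direction, $\hat\phi$ decays like $|\xi|^{-d-2}$ for even $d$, but only like $|\xi|^{-d-1}$ for odd $d$. A second temperature cancels the slower term. For odd $d\ge5$, that term also vanishes in certain real directions, which our lattice exploits. For $d=3$, it is the reciprocal of a product of four linear forms and has no zeros.

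## 6. Relation to Approximation Theorems

**General Shallow Networks.** For a Lipschitz kernel creased along hyperplanes, Mhaskar's general theorem [6] gives at best the error $n^{-1/2-3/(2d)}$. Standard low-discrepancy quadrature gives $n^{-1}$, up to logarithms. Theorem 1 improves on both in every dimension $d\ge2$. For $d=2$, a rotation turns $\phi$ into a tensor product, and the rate $n^{-2}$ is familiar from sparse grids [7]. Saturation is also studied for $\mathrm{ReLU}^k$ networks [8, 9].

**Translates of a Kernel.** For the Euclidean kernel $e^{-|x|}$, the rates in [6] approach $n^{-1-1/d}$. This is also its saturation order over quasi-uniform centres [2], and it corresponds to the exponent $d/(d+1)$. Our results show that one-temperature $\ell^\infty$-attention has a strictly smaller exponent in every dimension $d\ge2$ except three, where the two agree.

**Borrowed Techniques.** Measuring approximation through aliased frequencies follows de Boor and Ron [10]. Choosing a lattice by averaging is standard in numerical integration [11]. An even/odd dichotomy for Fourier transforms of $\ell^1$-radial functions appears in Berens and Xu [12]. Theorem 2(i) localizes the parity obstruction of Minsky and Papert [13]. Theorem 3 uses box splines [14] and the classical device of a test function that vanishes at all nodes.

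## 7. Conclusion

On smooth tasks, an $\ell^\infty$-attention head needs only sublinearly many keys. Wherever we have determined the optimal exponent, frozen keys attain it. We have not determined it for one temperature and odd $d\ge5$; for $d=5$, it lies between $28/35$ and $29/35$. Theorem 3 does not cover temperatures that vary with $n$. We have not optimized $s$, the logarithms, or the dependence of the constants on $d$.

## 8. Proofs

### 8.1 The Upper Bound

For each $\sigma$, consider the linear forms $\ell_0(\xi)=\sigma\cdot\xi$ and $\ell_j(\xi)=\xi_j$, $1\le j\le d$. Any $d$ of these $d+1$ forms are independent. Define

$$
\Phi=\sum_\sigma\prod_{j=0}^d\langle\ell_j\rangle^{-1},\qquad
\Psi=\sum_\sigma\sum_{k=0}^d\langle\ell_k\rangle^{-1}\prod_{j=0}^d\langle\ell_j\rangle^{-1}.
$$

Since $\langle a\rangle\le\langle a+b\rangle\langle b\rangle$,

$$
\Phi(\omega+\xi)\lesssim\langle\xi\rangle^{d+2}\Phi(\omega),\qquad\Psi(\omega+\xi)\lesssim\langle\xi\rangle^{d+2}\Psi(\omega).\tag{3}
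$$

**Lemma 5 (Fourier Decay).** *We have $|\hat\phi|\lesssim\Phi$ and $|\nabla\hat\phi|+|\hat\psi|\lesssim\Psi$. If $d$ is even, then also $|\hat\phi|\lesssim\Psi$.*

*Proof.* Both kernels have the form $\int_0^\infty\varrho(t)\mathbf 1_{[-t,t]^d}\,dt$, with $\varrho=e^{-t}$ for $\phi$ and $\varrho=2e^{-t}-2e^{-2t}$ for $\psi$. Their transforms are

$$
\int_0^\infty\varrho(t)\prod_{j=1}^d\frac{2\sin(t\xi_j)}{\xi_j}\,dt.\tag{4}
$$

Expanding the sines gives, in particular,

$$
\hat\phi(\xi)=\frac1{i^d\xi_1\cdots\xi_d}\sum_\sigma\frac{\operatorname{par}(\sigma)}{1-i\sigma\cdot\xi}.\tag{5}
$$

Put $z=\sigma\cdot\xi$ and pair $\sigma$ with $-\sigma$. This replaces $1/(1-iz)$ in (5) by $1/(1+z^2)$ for even $d$, and by $iz/(1+z^2)$ for odd $d$.

Now let $S=\{j:|\xi_j|>1\}$, and expand in (4) only the sines with $j\in S$. Up to constants, each resulting term is

$$\prod_{j\in S}\xi_j^{-1}\int_0^\infty w(t)e^{itz}dt,\qquad z=\sum_{j\in S}\sigma_j\xi_j,\qquad w(t)=\varrho(t)\prod_{j\notin S}\frac{\sin(t\xi_j)}{\xi_j}.$$

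Here $\langle z\rangle\asymp\langle\sigma\cdot\xi\rangle$, and $w,w',w''$ are $\mathcal O(e^{-t/2})$. Integration by parts bounds the integral by $C\langle z\rangle^{-1}$, and by $C\langle z\rangle^{-2}$ if $w(0)=0$. We have $w(0)=0$ unless the kernel is $\phi$ and $S$ contains every index. For even $d$, that remaining case is covered by the paired form of (5).

For the gradient, differentiate (4) in $\xi_j$. If $j\notin S$, the new factor still vanishes at $t=0$, and the same argument applies. If $j\in S$, the new factor is $2t\cos(t\xi_j)/\xi_j-2\sin(t\xi_j)/\xi_j^2$. The first part multiplies $w$ by $t$, and the second supplies an extra $\langle\xi_j\rangle^{-1}$. Both contributions are $\mathcal O(\Psi)$. ∎

The next lemma finds a direction in which the frequency lattice may have a short vector.

**Lemma 6 (A Direction of Fast Decay).** *Let $d$ be odd. Put $r=4$ if $d=3$, and $r=d+2$ otherwise. There is a $\theta\in\mathbb R^d$, with all $\theta_j\ne0$ and all $\sigma\cdot\theta\ne0$, such that*

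$$|\hat\phi(\xi+t\theta)|\lesssim\langle\xi\rangle^r|t|^{-r}\qquad(\xi\in\mathbb R^d,\ |t|\ge1).$$

*Proof.* Let $G(\theta)=\sum_\sigma\operatorname{par}(\sigma)/(\sigma\cdot\theta)$. Fix any $\theta$ with the stated nonvanishing properties, and let $c>0$ be small. For $|\xi|>c|t|$, the claim follows from the boundedness of $\hat\phi$. Otherwise, the paired form of (5) and $z/(1+z^2)=1/z+\mathcal O(|z|^{-3})$ give

$$|\hat\phi(\xi+t\theta)|\lesssim|t|^{-d-1}|G(\theta+\xi/t)|+|t|^{-d-3}.$$

For $d=3$, take $\theta=(1,1,1)$. For $d\ge5$, it suffices to arrange $G(\theta)=0$.

Take $\theta=(y,1,2,4,\dots,2^{d-2})$ and $J=2^{d-1}-1$. Since $d$ is odd, $G$ is twice the sum over $\sigma_1=1$. As a function of $y$, its poles are simple and are the odd integers in $[-J,J]$. The poles $J-2$ and $J-4$ both come from sign vectors with exactly one $+1$ among $\sigma_2,\dots,\sigma_d$. Their residues therefore agree, so $G$ has a zero $y\in(J-4,J-2)$. This $y$ is positive and is not a pole. ∎

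For odd $d$, define $X(y)=\int_{\mathbb R}\Phi(y+t\theta)\,dt$ on $\theta^\perp$. In every dimension, put $\gamma=1-1/d$.

**Lemma 7 (Volume of the Large Frequencies).** *Let $H$ be $\Psi$ on $\mathbb R^d$, or $X$ on $\theta^\perp$. For $0<\delta\le1$,*

$$\int\min\{1,H/\delta\}\lesssim\delta^{-\gamma}\log^2(2/\delta).$$

*Proof.* We claim that, on each shell $R\le\langle\cdot\rangle<2R$ with $R\ge1$,

$$
\int H^\gamma\lesssim\log(2R),\qquad\int H\lesssim R^{-1/2}.\tag{6}
$$

By subadditivity of $t\mapsto t^\gamma$, summands may be treated separately.

Consider the summand of $\Psi$ indexed by $(\sigma,k)$. At each point of the shell, some $j\ne k$ has $\langle\ell_j\rangle\gtrsim R$. Split the shell according to $j$, and use the other $d$ forms as coordinates. The first integral in (6) is at most a constant times

$$R^{-\gamma}R^{(d-1)(1-\gamma)}\int_{|t|\le CR}\langle t\rangle^{-2\gamma}dt\lesssim\log(2R),$$

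because $(d-1)(1-\gamma)=\gamma$ and $2\gamma\ge1$. The second is $\mathcal O(R^{-1}\log^d(2R))$. The latter bound also holds for $\Phi$, so $\Phi$ is integrable.

For $X$, fix $\sigma$ and put $y_j=\ell_j(y)/\ell_j(\theta)$. The integrand is comparable to $\prod_j\langle t+y_j\rangle^{-1}$. The range $|t|>CR$ contributes $\mathcal O(R^{-d})$. Where $k$ minimizes $|t+y_k|$, we have $|t+y_j|\ge|y_j-y_k|/2$ for all $j$. Hence

$$X(y)\lesssim\log(2R)\sum_\sigma\sum_k\prod_{j\ne k}\langle y_j-y_k\rangle^{-1}.$$

Any $d-1$ of the $d$ forms $y_j-y_k$ are independent on $\theta^\perp$. Indeed, if they vanish, then $d$ of the numbers $y_j$ have a common value $c$, so $y=c\theta$ and thus $y=0$. On the shell, one of these forms has $\langle y_j-y_k\rangle\gtrsim R$. Using the others as coordinates gives (6) as before.

Finally, sum over dyadic $R$. Bound the minimum by $(H/\delta)^\gamma$ when $R\le\delta^{-2}$, and by $H/\delta$ otherwise. ∎

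**Lemma 8 (Frequency Lattices).** *Let $0<\varepsilon\le1/2$.*

*(i) Some lattice $\Gamma$ of covolume $\lesssim\varepsilon^{-\gamma}\log^2(1/\varepsilon)$ satisfies $\sum_{\omega\in\Gamma\setminus0}\Psi(\xi+\omega)\lesssim\varepsilon\langle\xi\rangle^{d+2}$ for all $\xi$.*

*(ii) Some lattice $\Gamma$ of covolume $\lesssim\varepsilon^{-a_d}\log^2(1/\varepsilon)$ satisfies $\sum_{\omega\in\Gamma\setminus0}|\hat\phi(\xi+\omega)|\lesssim\varepsilon\langle\xi\rangle^{d+2}$ for all $\xi$.*

*Proof.* Apply Minkowski–Hlawka to $\min\{1,H/\delta\}$. A sum smaller than one has no term equal to one. Lemma 7 therefore yields a lattice of covolume $\lesssim\delta^{-\gamma}\log^2(2/\delta)$ with $\sum_{\omega\ne0}H(\omega)<\delta$. Taking $H=\Psi$ and $\delta=\varepsilon$, and using (3), proves (i). By Lemma 5, it also proves (ii) for even $d$.

For odd $d$, let $\rho=\varepsilon^{-1/r}$. Taking $H=X$ and $\delta=\rho\varepsilon$ gives a lattice $\Gamma'\subset\theta^\perp$. Let $\alpha:\Gamma'\to\mathbb R$ be additive, with independent uniform values in $[0,\rho]$ on a basis, and set

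$$\Gamma=\{y+(\alpha(y)+l\rho)\theta:\ y\in\Gamma',\ l\in\mathbb Z\}.$$

For $y\ne0$, the variable $\alpha(y)$ is uniform modulo $\rho$. Thus

$$\mathbb E\sum_{\omega\in\Gamma\setminus\mathbb R\theta}\Phi(\omega)=\rho^{-1}\sum_{y\in\Gamma'\setminus0}X(y)<\varepsilon.$$

Fix an $\alpha$ for which the sum is at most $\varepsilon$. Lemma 5 and (3) handle the points off $\mathbb R\theta$. By Lemma 6, the points $l\rho\theta$ with $l\ne0$ contribute $\mathcal O(\langle\xi\rangle^r\rho^{-r})=\mathcal O(\varepsilon\langle\xi\rangle^{d+2})$. The covolume is at most a constant times

$$\rho(\rho\varepsilon)^{-\gamma}\log^2(1/\varepsilon)=\varepsilon^{-\gamma-1/(dr)}\log^2(1/\varepsilon),$$

and $\gamma+1/(dr)=a_d$. ∎

Although $\hat\phi$ may vanish, equation (2) can be solved, because it is imposed only on the cube.

**Lemma 9 (Local Deconvolution).** *For a fixed cube and sufficiently large $s$, every $F\in C^s(\mathbb R^d)$ equals $\phi_-*g$ on that cube for some $g$ with $\int|\hat g(\xi)|\langle\xi\rangle^{d+3}d\xi\lesssim\|F\|_{C^s}$.*

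*Proof.* Let $q(\xi)=\prod_\sigma(1-i\sigma\cdot\xi)(2-i\sigma\cdot\xi)$. By (5), $p=q\hat\phi_-$ is a polynomial divided by $\xi_1\cdots\xi_d$. It is continuous and not identically zero, so it is a nonzero polynomial.

Let $E$ be a fundamental solution of $p(-i\nabla)$, and let $\zeta$ be a smooth cutoff equal to one near the cube. Put $u=\zeta\cdot(E*(\zeta F))$ and $g=q(-i\nabla)u$. Then $\phi_-*g=p(-i\nabla)u=F$ on the cube. For large $s$, the function $g$ has fixed compact support and $\|g\|_{C^{2d+4}}\lesssim\|F\|_{C^s}$. This gives the Fourier bound. ∎

*Proof of Theorem 1.* We may assume that $\varepsilon$ is small and $s\ge2d+4$. Follow Section 3, at first using all of $\Lambda$. Its density is $M=(2\pi)^{-d}\operatorname{covol}(\Gamma)$. Poisson summation gives

$$
\frac1M\sum_{k\in\Lambda}e^{i\xi\cdot k}\phi_\pm(x-k)=\sum_{\omega\in\Gamma}\hat\phi_\pm(\xi+\omega)e^{i(\xi+\omega)\cdot x}.\tag{7}
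$$

The right side converges absolutely, by Lemma 5, (3), and the integrability of $\Phi$.

Taking $\xi=0$ shows that $M^{-1}\sum_k\phi_-(x-k)=\int\phi_-+\mathcal O(\varepsilon)$. Since $\phi\le\phi_\pm\le2\phi$, it follows that $Z\asymp M$ on $\mathbb R^d$. In particular, every unit cube contains $\mathcal O(M)$ points of $\Lambda$.

By the choice of values,

$$U(x)-f(x)Z(x)=\sum_k(f(k)-f(x))\phi_+(x-k)+\sum_kg(k)\phi_-(x-k).$$

By (7) and Fourier inversion, this equals

$$\frac M{(2\pi)^d}\sum_{\omega\in\Gamma}\int\Big[\hat f(\xi)\big(\hat\phi_+(\xi+\omega)-\hat\phi_+(\omega)\big)+\hat g(\xi)\hat\phi_-(\xi+\omega)\Big]e^{i(\xi+\omega)\cdot x}d\xi.$$

The term $\omega=0$ vanishes on the cube by (2). With one temperature, the other terms sum to $\mathcal O(\varepsilon M)$ by Lemma 8(ii). With two temperatures, Lemma 5 gives $|\hat\phi_-|\lesssim\Psi$ and

$$|\hat\phi_+(\xi+\omega)-\hat\phi_+(\omega)|\lesssim|\xi|\int_0^1\Psi(\omega+t\xi)\,dt,$$

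so Lemma 8(i) gives the same bound.

All values are $\mathcal O(1)$. Discarding the keys with $\|k\|_\infty>C\log(1/\varepsilon)$ therefore changes $U$ and $Z$ by $\mathcal O(\varepsilon M)$ on the cube. There remain $\mathcal O(M\log^d(1/\varepsilon))$ keys, and $|\mathcal T-f|\lesssim\varepsilon$. Replace $\varepsilon$ by a small multiple of itself. ∎

### 8.2 The Lower Bound in Every Dimension

**Lemma 10 (Ignored Coordinates).** *If $|x_j-K_{ij}|<\|x-K_i\|_\infty-2h$, then $w_i$ does not depend on the $j$th coordinate on $x+[0,h]^d$. Consequently, if $x$ is at $\ell^\infty$ distance more than $2h$ from every diagonal of every key, then the alternating sum of $U$ over the vertices of any axis-parallel box in $x+[0,h]^d$ is zero.*

*Proof.* For $y\in x+[0,h]^d$, we have $|y_j-K_{ij}|<\|x-K_i\|_\infty-h\le\|y-K_i\|_\infty$. So coordinate $j$ never attains the maximum.

If no $j$ satisfies the hypothesis, then $x$ is within $2h$ of $K_i+\|x-K_i\|_\infty\sigma$ for some $\sigma$. Under the distance assumption, each $w_i$ therefore ignores some coordinate, and its alternating sum vanishes. ∎

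Call a point $x$ *free* if it satisfies this distance assumption.

*Proof of Theorem 2(i).* Let $h=cn^{-1/(d-1)}$, and define

$$\ell(x)=d\,(x_1-\tfrac12)+\sum_{j\ge2}(x_j-\tfrac12),\qquad f_n=\prod_{k=1}^d\big(\ell-(k-\tfrac12)h\big).$$

Since $|\sigma\cdot\nabla\ell|\ge1$, every diagonal is uniformly transverse to the hyperplane $\{\ell=0\}$. Its $2h$-neighbourhood meets that hyperplane in $(d-1)$-volume $\mathcal O(h^{d-1})$. For small $c=c(d)$, there is thus a free $x\in[\frac14,\frac34]^d$ with $\ell(x)=0$.

Index the vertices $x_v$ of the box $x+[0,h/d]\times[0,h]^{d-1}$ by $v\in\{0,1\}^d$, and let $|v|=\sum_jv_j$. Then $\ell(x_v)=h|v|$, so

$$(-1)^{d-|v|}f_n(x_v)\ge(h/2)^d.$$

By Lemma 10, $\sum_v(-1)^{d-|v|}Z(x_v)\mathcal T(x_v)=0$. Since $Z>0$, some vertex has $(-1)^{d-|v|}\mathcal T(x_v)\le0$. The error there is at least $(h/2)^d$. ∎

*Proof of Theorem 2(ii).* In this proof, implicit constants depend only on $d$. Let $f=x_1\cdots x_d$, $r=c\min\{1,\lambda\}$, and $h=c'rn^{-1/(d-1)}$, with $c,c'$ small.

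The $2h$-neighbourhood of a diagonal meets $[0,r]^d$ in volume $\mathcal O(rh^{d-1})$. Hence the free points $\mathcal G\subset[0,r]^d$ have volume at least $r^d/2$. On $[0,2r]^d$, we have $w_i\asymp w_i(0)$, and $w_i$ has Lipschitz constant $\mathcal O(w_i(0)/\lambda)$.

Let $\Delta_S$ be the product of the forward differences of step $h$ in the coordinates $j\in S$, and let $\Delta=\Delta_{\{1,\dots,d\}}$. The discrete product rule gives

$$\Delta(fZ)(x)=\sum_Sh^{d-|S|}\Big(\prod_{j\in S}x_j\Big)(\Delta_SZ)(x+h\mathbf 1_{S^c}).$$

The term $S=\varnothing$ has integral $\gtrsim h^dr^dZ(0)$ over $\mathcal G$.

For $S\ne\varnothing$, we have $|\Delta_Sw_i|\lesssim hw_i(0)/\lambda$. By Lemma 10, $\Delta_Sw_i(y)$ vanishes unless the numbers $|y_j-K_{ij}|$, $j\in S$, lie within $2h$ of one another. This happens on a subset of $[0,2r]^d$ of volume $\mathcal O(h^{|S|-1}r^{d-|S|+1})$. Summing over $i$, the term indexed by $S$ has absolute integral $\mathcal O(h^dr^{d+1}Z(0)/\lambda)$.

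For small $c$, the term $S=\varnothing$ dominates. Since $\Delta U=0$ on $\mathcal G$,

$$h^dr^dZ(0)\lesssim\int_{\mathcal G}\Delta\big((f-\mathcal T)Z\big)\lesssim Z(0)\,\|f-\mathcal T\|_{L^1}.\qquad∎$$

### 8.3 Dimension Three

Let $\phi_\lambda=\phi(\cdot/\lambda)$, and let $u_1,\dots,u_4$ be the sign vectors

$$(1,1,1),\quad(1,-1,-1),\quad(-1,1,-1),\quad(-1,-1,1).$$

Put $D_j=\lambda u_j\cdot\nabla$ and $D_S=\prod_{j\in S}D_j$. Define the formally self-adjoint operators

$$L=D_1D_2D_3D_4,\qquad R=3+\sum_{j<k}D_jD_k,\qquad P=L-R,\qquad Q=\prod_j(D_j^2-1).$$

**Lemma 11 (The Equation of the Kernel).** *We have $Q\phi_\lambda=-16\lambda^3P\delta_0$. Moreover, $D_S\phi_\lambda$ is a finite measure for every $S\subseteq\{1,2,3,4\}$.*

*Proof.* By scaling, take $\lambda=1$. Let $z_j=u_j\cdot\xi$, with elementary symmetric polynomials $e_1=0$, $e_2$, $e_3=8\xi_1\xi_2\xi_3$ and $e_4$. With $p(t)=\prod_j(t-z_j)=t^4+e_2t^2-e_3t+e_4$,

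$$\sum_j\frac{z_j}{1+z_j^2}=-\operatorname{Re}\frac{p'(i)}{p(i)}=\frac{e_3(e_4+e_2-3)}{\prod_j(1+z_j^2)}.$$

By (5), $\hat\phi$ is this sum multiplied by $-2/(\xi_1\xi_2\xi_3)$. Therefore

$$\hat\phi=-16\,\frac{e_4+e_2-3}{\prod_j(1+z_j^2)},$$

which is the first claim.

It follows that the transform of $D_S\phi$ is a linear combination of products $\prod_jz_j^{\alpha_j}/(1+z_j^2)$ with $\alpha_j\in\{0,1,2\}$. Each factor is the transform of a finite measure on the line $\mathbb Ru_j$. ∎

The next lemma disposes of distant keys.

**Lemma 12 (Normal Form).** *On $[0,1]^3$, a head with at most $n$ keys and temperature $\lambda$ equals $U/Z$, where $U=\phi_\lambda*\mu$ and $Z=\phi_\lambda*\nu$. Here $\mu$ is a signed measure supported on at most $n$ points, and $\nu$ is a probability measure. Moreover, $Z\asymp1$ on the cube, and $\|D_SZ\|_{TV}\lesssim1$ for all $S$.*

*Proof.* Centre the cube at the origin. If a key $K$ has norm $\rho=\|K\|_\infty>2$, put $K'_j=\operatorname{sign}(K_j)(|K_j|-\rho+2)_+$. For $x$ in the cube, only coordinates with $|K_j|\ge\rho-1$ can attain $\|x-K\|_\infty$ or $\|x-K'\|_\infty$. Hence

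$$\|x-K\|_\infty=\|x-K'\|_\infty+\rho-2.$$

Thus every key can be moved into $[-2,2]^3$ at the cost of a positive weight. Normalize the weights to sum to one, and apply Lemma 11. ∎

*Proof of Theorem 3.* Choose $\zeta\in C_c^\infty(-\frac14,\frac14)$ equal to one on $[-\frac18,\frac18]$, and set

$$F(t)=\sum_{m\ge10}e^{-\sqrt m}\,\zeta\big(m^2(t-1/m)\big)\cos(\pi m^4t).$$

The summands have disjoint supports, and the series converges in every $C^k$.

Let $m=\lceil\log_2n\rceil$ be large, and put $A=e^{-\sqrt m}$ and $b=m^{-4}$. On the box

$$\mathcal B=\{|x_1-1/m|\le1/(8m^2)\}\times[\tfrac14,\tfrac34]^2,$$

we have $f=A\cos(\pi x_1/b)$. Write $\mathcal T=U/Z$ as in Lemma 12. We may assume $\|\mathcal T-f\|_{L^1}\le1$, so that $\|U\|_{L^1([0,1]^3)}\lesssim1$. We will construct a test function that almost annihilates $U$ but detects $fZ$.

**Step 1: A high-order stencil.** Let $\tau_j$ be the uniform probability measure on the segment $[0,bu_j]$, and let $\Omega=2\lambda/b$. Then $D_j\tau_j=\Omega(\delta_0-\delta_{bu_j})/2$. Define

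$$B=\Omega^{-4(m+1)}(\tau_1*\tau_2*\tau_3*\tau_4)^{*(m+1)}.$$

Placing each derivative on a separate factor gives

$$
\|D_1^{\alpha_1}\cdots D_4^{\alpha_4}B\|_{TV}\le\Omega^{|\alpha|-4(m+1)}\qquad(0\le\alpha_j\le m+1).\tag{8}
$$

The top derivative is a finite-difference stencil:

$$\varrho_0:=L^{m+1}B=\sum_{k\in\{0,\dots,m+1\}^4}(-1)^{|k|}c_k\delta_{y_k},\qquad y_k=b\sum_jk_ju_j,$$

where $c_k>0$ and $\sum_kc_k=1$.

Let $W=\sum_{l=0}^{m-1}L^{m-1-l}R^l$, so that $PW=L^m-R^m$, and put $\varrho=QWB$. As polynomials in $D_1,\dots,D_4$, both $QW$ and $LR^m$ have degree at most $m+1$ in each variable. The leading term of $QW$ is $L^{m+1}$. Expand into monomials, and use (8) together with $6\Omega^2+3\le9\Omega^2$. This yields

$$
\|\varrho-\varrho_0\|_{TV}\le\frac{(1+\Omega^{-2})^4}{1-9\Omega^{-2}}-1\lesssim b^2,\qquad\|LR^mB\|_{TV}\le(9\Omega^{-2})^m.\tag{9}
$$

**Step 2: Avoiding the keys.** The set

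$$\{x:\ |x_1-1/m|\le1/(16m^2),\ \cos(\pi x_1/b)\ge\tfrac12,\ x_2,x_3\in[\tfrac13,\tfrac23]\}$$

has volume $\asymp m^{-2}$. Let $h=c\,2^{-m/3}m^{-2}$. Remove from this set the $\ell^\infty$ balls of radius $2h$ around the points $K-y_k$, where $K$ ranges over the atoms of $\mu$. There are at most $2^m(m+2)^4$ such points, so for small $c$ at least half of the volume remains.

Let $\beta$ be the indicator of the remainder, convolved with a standard mollifier supported in $[-h,h]^3$. Then $0\le\beta\le1$, $\int\beta\asymp m^{-2}$, and $\|\beta\|_{C^j}\le C_jh^{-j}$. On the support of $\beta$, we have $\cos(\pi x_1/b)\ge\frac14$. By construction, $\varrho_0*\beta$ vanishes at every atom of $\mu$.

Set $\Theta=(LWB)*\beta$ and $\eta=(LR^mB)*\beta$. Then

$$
Q\Theta=L(\varrho*\beta),\qquad P\Theta=\varrho_0*\beta-\eta,\qquad\|Q\Theta\|_\infty\lesssim h^{-4}.\tag{10}
$$

Since $B$ is supported within distance $\mathcal O(m^{-3})$ of the origin, all these functions are supported in the interior of $\mathcal B$.

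**Step 3: The test almost annihilates $U$.** By Lemma 11 and (10),

$$\int U\,Q\Theta=-16\lambda^3\int P\Theta\,d\mu=16\lambda^3\int\eta\,d\mu.$$

We have no bound on the values, so we estimate this integral indirectly. Surround $\mathcal B$ by $2^m+1$ disjoint, nested, open box-shaped shells of thickness $4^{-m}$. They lie inside the unit cube, and one of them contains no atom of $\mu$.

Let $\chi$ be a smooth cutoff that passes from one to zero strictly within that shell, with $\|\chi\|_{C^8}\lesssim4^{8m}$. Let $E$ be a fundamental solution of $P$, and put $\Theta'=\chi\cdot(E*\eta)$. Near each atom, either $\chi=1$, or $\chi$ and $\eta$ both vanish. Hence $P\Theta'=\eta$ at every atom. Using Lemma 11 again, and then (9), we obtain for some fixed $j$

$$
\Big|\int U\,Q\Theta\Big|=\Big|\int U\,Q\Theta'\Big|\lesssim4^{8m}\|\eta\|_{C^j}\lesssim4^{8m}h^{-j}(9\Omega^{-2})^m\le(Cm^{-8})^m.\tag{11}
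$$

**Step 4: The test detects $fZ$.** By (10) and the Leibniz rule,

$$\int fZ\,Q\Theta=\int(\varrho*\beta)\,Z\,Lf+\sum_{S\ne\varnothing}\int(\varrho*\beta)\,D_{S^c}f\;d(D_SZ).$$

On $\mathcal B$, we have $|\varrho*\beta|\le2$, and $|D_{S^c}f|\lesssim Ab^{-3}$ for $S\ne\varnothing$. By Lemma 12, the sum is $\mathcal O(Ab^{-3})=\mathcal O(Am^{12})$.

Also on $\mathcal B$, we have $Lf=(\lambda\pi/b)^4f$. Translation by $y_k$ multiplies $\cos(\pi x_1/b)$ by $(-1)^{|k|}$. Hence

$$\int(\varrho_0*\beta)\,Z\,Lf=A\Big(\frac{\lambda\pi}b\Big)^4\sum_kc_k\int\beta(x)\cos(\pi x_1/b)\,Z(x+y_k)\,dx\gtrsim Am^{14}.$$

By (9), replacing $\varrho_0$ by $\varrho$ changes this by $\mathcal O(b^2Am^{14})$. Thus $\int fZ\,Q\Theta\gtrsim Am^{14}$.

**Step 5: Conclusion.** The bound in (11) is $o(A)$. Therefore

$$Am^{14}\lesssim\int(f-\mathcal T)Z\,Q\Theta\lesssim h^{-4}\|f-\mathcal T\|_{L^1},$$

and so

$$\|f-\mathcal T\|_{L^1}\gtrsim m^6e^{-\sqrt m}\,2^{-4m/3}.$$

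Since $m\le\log_2n+1$, the factor $m^6$ absorbs all constants once $n$ is large. ∎
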